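# SHARP RISK BOUNDS FOR MODEL SELECTION BY DATA-SPLITTING IN NONPARAMETRIC REGRESSION

Claude

*Autonomous unpublished manuscript*

The worst-case excess risk of the penalized data-splitting rule is determined for arbitrary penalties and general moment conditions, up to constant factors in the bound and in the penalties. For errors with $p>2$ moments, the remainder is $O(1/n)$ if and only if the $k$th penalty grows at least like $k^{1/(p-2)}$. Without penalties, choosing among $K\le n^{1-1/p}$ estimates costs $K^{1/(p-1)}/n$.

*Key words and phrases.* Data-splitting, heavy-tailed errors, lower bounds, model selection, oracle inequalities, penalized least squares.

## 1. Introduction

Consider the regression model $Y=\eta(X)+\varepsilon$ with a random covariate $X\sim P$. Estimates $\widehat g_1,\dots,\widehat g_K$ of $\eta$ have been computed from a training sample, and $n$ further observations are available for choosing one of them. Given penalties $\lambda_k\ge0$, the data-splitting rule returns $\widehat g=\widehat g_{\widehat k}$, where

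$$\widehat k=\operatorname*{arg\,min}_k\Big\{\sum_{i=1}^n\big(Y_i-\widehat g_k(X_i)\big)^2+\lambda_k\Big\}.\tag{1.1}$$

The case $\lambda\equiv0$ is the ordinary hold-out method. Writing $\|\cdot\|$ for the $L_2(P)$ norm, we ask for the smallest remainder $\Delta_n$ in

$$\mathbb E\|\widehat g-\eta\|^2\le(1+a)\inf_k\Big(\mathbb E\|\widehat g_k-\eta\|^2+\frac{\lambda_k}{n}\Big)+\Delta_n.\tag{1.2}$$

For light-tailed errors the price of selection is logarithmic in the number of candidates; see Barron (1991) and van der Vaart, Dudoit and van der Laan (2006). Wegkamp [(2003), Theorem 2.1] assumes only that $\|\widehat g_k-\eta\|_\infty\le B$ and that the errors are independent of the covariates, with $\mathbb E|\varepsilon|^p\le\tau$ for some $p>2$. Apart from a logarithmic term, his remainder has the order

$$\frac{\tau}{a^{p/2}\,n}\sum_k(1+\lambda_k)^{-(p-2)/2}.\tag{1.3}$$

This is proportional to $K/n$ for the hold-out. With infinitely many candidates it is finite only if $\lambda_k$ grows faster than $k^{2/(p-2)}$.

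The closest later work is by Mitchell and van de Geer (2009), who treat $\lambda\equiv0$. They obtain the remainder $(\log K/n)^{1-1/p}$ and, for fixed design, $K^{2/p}/n$. They also give a lower bound $n^{-(1-1/p)}$ for $K>\sqrt n$, using a fixed design and candidates whose supremum norms grow with $n$.

Han and Wellner (2019) and Kuchibhotla and Patra (2022) study least squares with heavy-tailed errors under entropy conditions. Basu and Kuchibhotla (2025) sharpen the maximal inequality of the latter paper by a logarithmic factor, which reappears in our bound for large $K$. Chang (2026) gives lower bounds for such maxima. These last two papers concern expected maxima of averages rather than the risk of a selection rule.

One may also abandon (1.1). The robust aggregates of Mendelson (2017) and of Mourtada, Vaškevičius and Zhivotovskiy (2021) reach the rate $\log K/n$ at a given confidence level, using norm equivalence and a known conditional second moment bound, respectively. Our subject is the rule (1.1) itself, and our lower bounds show how much it can lose against that rate.

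We prove an oracle inequality for (1.1) with leading constant one, together with a matching lower bound. Under Wegkamp's assumptions there are three main consequences.

First, the hold-out remainder has the exact order $K^{1/(p-1)}/n$ for $K\le n^{1-1/p}$, and we find its order for larger $K$ as well. For $p=3$ and $K=\sqrt n$, the bounds of Wegkamp and of Mitchell and van de Geer give $n^{-1/2}$ and $n^{-2/3}$. The true order is $n^{-3/4}$.

Second, $\Delta_n=O(1/n)$ if and only if $\lambda_k$ grows at least like $k^{1/(p-2)}$, the square root of the growth needed in (1.3). For $\lambda_k=k$, a finite third moment is necessary and sufficient, whereas (1.3) requires more than four moments.

Third, penalties proportional to $\log k$ work over a moment class only if the moment condition is exponential. Otherwise $\Delta_n$ does not even tend to zero.

Section 2 contains the general upper and lower bounds and their proofs. The consequences above are derived in Section 3.

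## 2. Main result

The validation sample is independent of the training sample and satisfies

$$Y_i=\eta(X_i)+\varepsilon_i,\qquad i=1,\dots,n,$$

where the pairs $(X_i,\varepsilon_i)$ are independent and $X_i\in\mathbb R^d$ has law $P$. We assume $\|\widehat g_k-\eta\|_\infty\le B$ for all $k$. We allow $2\le K\le\infty$, with $\lambda_k\to\infty$ if $K=\infty$. After relabeling and subtracting a constant from the penalties, $0=\lambda_1\le\lambda_2\le\cdots$. Ties in (1.1) may be broken in any measurable way.

Let $\psi$ be positive on $(0,\infty)$, with $\psi(0)=0$, $\psi(u)/u^2$ nondecreasing and $\psi(\sigma)=1$ for some $\sigma>0$. The errors satisfy

$$\mathbb E(\varepsilon_i\mid X_i)=0,\qquad \mathbb E\big(\psi(|\varepsilon_i|)\mid X_i\big)\le1.\tag{2.1}$$

In particular, $\mathbb E(\varepsilon_i^2\mid X_i)\le2\sigma^2$. We use one of the following two conditions.

**(A1)** $\lambda\equiv0$.

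**(A2)** $\varepsilon_i$ is independent of $X_i$, and $\psi(u)/u^p$ is nondecreasing for some $p>2$.

Wegkamp's setting is (A2) with $\psi(u)=u^p/\tau$. Condition (A1) permits heteroscedastic errors with only two moments.

We now define the remainder. Put $v=B+\sigma$. For $V\ge0$ and $t>0$, let

$$N(t)=\max\big(2,\#\{k:\lambda_k\le t\}\big),\qquad m(t)=\min\Big(n,\frac{t+V}{B^2}\Big),\qquad J(t)=\frac{t^2}{B^2v^2m(t)},$$

$$\pi_0(t)=N(t)e^{-J(t)},\qquad \pi_j(t)=\bigg[\frac{\min\{n,\;m(t)N(t)^{1/j}\}}{j\,\psi\big(t/(jB)\big)}\bigg]^j,\quad j=1,2,\dots,$$

and set

$$\Phi(V,\lambda)=\sup_{0<t\le nBv}\ \max_{0\le j\le J(t)/8}\ \min(t,nB^2)\,\min\{1,\pi_j(t)\}.\tag{2.2}$$

**THEOREM 2.1.** *Assume (2.1) and either (A1) or (A2). Let $V=\min_k(n\|\widehat g_k-\eta\|^2+\lambda_k)$. Then, conditionally on the training sample,*

$$\mathbb E\|\widehat g-\eta\|^2\le\min_k\Big(\|\widehat g_k-\eta\|^2+\frac{\lambda_k}{n}\Big)+\frac{C\,\Phi(V,\lambda/A)}{n}.$$

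*Here $A$ is a numerical constant. The constant $C$ is numerical under (A1), and a numerical multiple of $p/(p-2)$ under (A2).*

The next theorem shows that this remainder is attained.

**THEOREM 2.2.** *Let $P$ be uniform on $[0,1]^d$, let $0\le V\le nB^2/2$ and put $A'=32\max(1,B^2/\sigma^2)$. For all $n,K,\lambda,\psi$ and $\eta$, there are nonrandom candidates $g_k$ with*

$$\|g_k-\eta\|_\infty\le B,\qquad\min_k\big(n\|g_k-\eta\|^2+\lambda_k\big)=V,$$

*and symmetric i.i.d. errors, independent of the covariates and satisfying (2.1), such that*

$$\mathbb E\|\widehat g-\eta\|^2\ge\frac Vn+\frac{c\,\{\Phi(V,A'\lambda)-A'\lambda_2\}}{n}.$$

*The constant $c>0$ is numerical.*

For the hold-out the two remainders agree up to a numerical factor, uniformly in $n,K,B,V$ and $\psi$. In general they differ further by a rescaling of the penalties and by the term $A'\lambda_2/n$.

Each $\pi_j(t)$ describes one way of incurring an excess risk $t/n$. There are $N(t)$ candidates whose penalties do not rule this out. One of them may win through a Gaussian fluctuation, which gives $\pi_0$. It may also win because of $j$ errors of size $t/(jB)$. These errors must occur somewhere among the $n$ observations, and they must fall where one of the candidates is far from $\eta$. Boundedness enters here, since a candidate with risk $(V+t)/n$ can be at the maximal distance $B$ at only about $m(t)$ design points. The two requirements produce the minimum in $\pi_j$.

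The upper bound uses peeling with truncation of local envelopes, as in Kuchibhotla and Patra (2022), and a separation of small and large summands in the manner of Fuk and Nagaev (1971). The lower bound uses independent coordinates with few values, a familiar device for maxima of sums [Basu and Kuchibhotla (2025), Chang (2026)]. Here all candidates share the same errors, so their criteria are independent only conditionally.

In all proofs we take $B=1$. This amounts to dividing $Y_i,\eta,\widehat g_k,\sigma$ by $B$, dividing $\lambda,t,V$ by $B^2$, and replacing $\psi(u)$ by $\psi(Bu)$. We often omit the argument $t$, and we write

$$h_k=\widehat g_k-\eta,\qquad R_k=nPh_k^2,\qquad Q_k=\sum_ih_k^2(X_i)-2\sum_i\varepsilon_ih_k(X_i).$$

Thus $\widehat k$ minimizes $Q_k+\lambda_k$.

For $t\le nv$ we have $m\ge\min(t,n)\ge t/v$, so $J\le t/v\le n$. If $1\le j\le J/8$, then $t/j\ge8v$ and hence $\psi(t/j)\ge t^2/(j\sigma)^2$. It follows that

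$$z_j:=\frac{m}{j\psi(t/j)}\le\frac jJ\le\frac18,\qquad \pi_j=\min\Big\{\Big(\frac{n}{j\psi(t/j)}\Big)^j,\;Nz_j^j\Big\}.\tag{2.3}$$

Both $(j/J)^j$ and $(ej/J)^j$ decrease in this range of $j$. At $t=\min(n,v^2)$ we have $J\le1$, whence

$$\Phi\ge\tfrac12\min(n,v^2).\tag{2.4}$$

We use Bernstein's inequality in the following form [Boucheron, Lugosi and Massart (2013), Theorem 2.10]. A sum of independent centered variables, bounded by $b$ and with total variance at most $w$, exceeds $\sqrt{2wx}+bx/3$ with probability at most $e^{-x}$.

**PROOF OF THEOREM 2.1.** Condition on the training sample. Take $A=10^6$, and compute $N$, $\pi_j$ and $\Phi$ with the penalties $\lambda/A$. Choose an index $*$ with $R_*+\lambda_*=V$, and put $D_k=R_k+\lambda_k-V$. On the event $\{\widehat k=k\}$,

$$D_k\le Z_k:=2\sum_i\varepsilon_i(h_k-h_*)(X_i)-\sum_i\big\{(h_k^2-h_*^2)(X_i)-P(h_k^2-h_*^2)\big\}.\tag{2.5}$$

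Let $t_0=2e^{16}\Phi$. Since $R_k\le n$, we may assume $t_0<n$. Then $v^2\le2\Phi$ by (2.4). For $t_0\le t\le nv$, put $\delta_t=2\Phi/t$ and $L_t=\log(N(t)/\delta_t)$. We claim that

$$L_t\le2J(t),\qquad \pi_j(t)\le\delta_t\quad\text{for }1\le j\le J(t)/8.\tag{2.6}$$

For $t\le n$, (2.2) gives $\pi_j\le\delta_t$ for $0\le j\le J/8$, which implies (2.6). For $t>n$, it gives $\pi_0<1$, so $\log N\le J$. In that case $m=n$ and $1/J=v^2n/t^2\le\delta_t$. Hence $L_t\le J+\log J$, and $\pi_j=z_j^j\le1/J\le\delta_t$. This proves the claim. As $L_t\ge16$, the index $j=1$ is always included in (2.6).

Let $\mathcal T=\{2t_0,4t_0,\dots\}\cap(0,nv]$. For $t\in\mathcal T$, define

$$S_t=\{k:\ R_k>V,\ At/2<D_k\le At\}.$$

If $k\in S_t$, then $\lambda_k\le At$, so $|S_t|\le N(t)$. Moreover,

$$nP(h_k-h_*)^2\le\min(4n,\,2At+4V)\le4Am(t).$$

The functions $f_k=(h_k-h_*)/(2\sqrt A)$, $k\in S_t$, therefore satisfy $|f_k|\le1$ and $nPf_k^2\le m(t)$. Let $H_t=\max_{k\in S_t}|f_k|$, with $H_t=0$ if $S_t$ is empty, and put

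$$\Omega_t=\sum_i\mathbb P\{|\varepsilon_i|H_t(X_i)>t\}.$$

By (2.6) and Lemma 2.3 below, the first term of $Z_k$ is at most $292\sqrt A\,t$ for all $k\in S_t$, except with probability $3\delta_t^2+\Omega_t$.

The second term of $Z_k$ has summands bounded by 2 and variance at most $16Am$. Apply Bernstein's inequality with $x=2L_t$, and use $mL_t\le2t^2$ and $L_t\le2t$. This term is then at most $15\sqrt A\,t$ for all $k\in S_t$, except with probability $Ne^{-2L_t}\le\delta_t^2$. Since $307\sqrt A<A/2$, (2.5) yields

$$\mathbb P\{\widehat k\in S_t\}\le4\delta_t^2+\Omega_t.$$

The sets $S_t$ cover all $k$ with $R_k>V$ and $At_0<D_k\le Anv/2$. For larger $D_k$ we use $Z_k\le4\sum_i|\varepsilon_i|+2n$. By Chebyshev's inequality,

$$\mathbb P\{D_{\widehat k}>Anv/2\}\le\mathbb P\Big\{\sum_i(|\varepsilon_i|-\mathbb E|\varepsilon_i|)>nv\Big\}\le\frac2n.$$

Because $R_k-V\le\min(D_k,n)$, we conclude that

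$$\mathbb ER_{\widehat k}-V\le At_0+2+4A\sum_{t\in\mathcal T}t\delta_t^2+A\sum_{t\in\mathcal T}t\,\Omega_t.$$

The first three terms are bounded by a numerical multiple of $\Phi$, since $\Phi\ge1/2$ and $\sum_{t\in\mathcal T}1/t\le1/t_0$. Lemma 2.4 below bounds the last one. □

**LEMMA 2.3.** *Let $N\ge2$, and let $\mathcal F$ consist of at most $N$ functions with $|f|\le1$ and $nPf^2\le m$. Put $H=\max_{f\in\mathcal F}|f|$. Let $t>0$, $0<\delta<1$, $J=t^2/(v^2m)$ and $L=\log(N/\delta)$. Suppose that (2.1) holds, that $L\le2J$, and that*

$$\min\{n,mN^{1/j}\}\le j\,\psi(t/j)\,\delta^{1/j}\qquad\text{for all integers }1\le j\le J/8.$$

*Then*

$$\mathbb P\Big\{\max_{f\in\mathcal F}\sum_i\varepsilon_if(X_i)>73t\Big\}\le3\delta^2+\sum_i\mathbb P\{|\varepsilon_i|H(X_i)>t\}.$$

**PROOF.** For $0<|f|\le1$ we have $\psi(u/|f|)\ge\psi(u)/f^2$. Markov's inequality, applied conditionally on $X_i$, thus gives for any $|f|\le1$

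$$\mathbb P\{|\varepsilon_if(X_i)|>u\}\le Pf^2/\psi(u).\tag{2.7}$$

Let $j_2$ be the largest of $1,2,4,\dots$ not exceeding $\max(1,L/16)$. Since $\log2\le L\le2J$, we have $L/32\le j_2\le3J$. Let $\mathcal D=\{2,4,\dots,j_2\}$, which is empty if $j_2=1$. Its elements are at most $L/16\le J/8$. Let $j_1$ be the largest $j\in\mathcal D$ with $mN^{1/j}\ge n$, and put $j_1=1$ if there is none. For $j\in\mathcal D$ the hypothesis reads

$$\frac{n}{\psi(t/j)}\le j\delta^{1/j}\quad(j\le j_1),\qquad\frac{m}{\psi(t/j)}\le je^{-L/j}\quad(j>j_1).\tag{2.8}$$

Write $\xi_i=\varepsilon_if(X_i)$ and $W_i=|\varepsilon_i|H(X_i)$. If all $W_i\le t$, then $\sum_i\xi_i\le U_1(f)+U_2(f)+U_3$, where

$$U_1(f)=\sum_i\xi_i\mathbf 1\{|\xi_i|\le t/j_2\},\qquad U_2(f)=\sum_i|\xi_i|\mathbf 1\{t/j_2<|\xi_i|\le t/j_1\},$$

$$U_3=\sum_iW_i\mathbf 1\{t/j_1<W_i\le t\}.$$

As $\mathbb E\xi_i=0$, the mean of $U_1(f)$ is at most $2\sigma^2mj_2/t\le6t$. Its variance is at most $2\sigma^2m\le4t^2/L$, and its centered summands are bounded by $64t/L$. Bernstein's inequality gives $\mathbb P\{U_1(f)>53t\}\le e^{-2L}$.

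For $U_2$ and $U_3$ we split the range of the summands into the intervals $(t/j,2t/j]$, $j\in\mathcal D$, and use $\log y\le y-1$. With $\theta=L/(2t)$, (2.7) and (2.8) give

$$\log\mathbb Ee^{\theta U_2(f)}\le\sum_{j\in\mathcal D,\,j>j_1}\frac{m}{\psi(t/j)}\,e^{L/j}\le\sum_{j\in\mathcal D}j\le\frac L8.$$

Hence $\mathbb P\{U_2(f)>5t\}\le e^{-2L}$.

Now let $j\in\mathcal D$ with $j\le j_1$. By the monotonicity of $\psi(u)/u^2$,

$$\frac n{\psi(t/j)}\le\Big(\frac j{j_1}\Big)^2\frac n{\psi(t/j_1)}\le\frac{j^2}{j_1}.$$

The geometric mean of this bound and the first bound in (2.8) is $j(j/j_1)^{1/2}\delta^{1/(2j)}$. Take $\theta=\log(1/\delta)/(4t)$ and use $e^y-1\le ye^y$. Then

$$\log\mathbb Ee^{\theta U_3}\le\sum_{j\in\mathcal D,\,j\le j_1}\frac{n}{\psi(t/j)}\,\frac{2\theta t}{j}\,\delta^{-1/(2j)}\le2\theta t\sum_{j\in\mathcal D,\,j\le j_1}\Big(\frac j{j_1}\Big)^{1/2}\le7\theta t.$$

Thus $\mathbb P\{U_3>15t\}\le e^{-8\theta t}=\delta^2$. A union bound over $f$ is needed only for $U_1$ and $U_2$, and $Ne^{-2L}\le\delta^2$. □

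The next lemma sums the contributions of single large errors over all scales without a logarithmic loss. This is why the boundary cases in Section 3 are included.

**LEMMA 2.4.** *In the proof of Theorem 2.1, the sum $\sum_{t\in\mathcal T}t\,\Omega_t$ is at most $2\Phi$ under (A1), and at most $2\Phi/(1-2^{2-p})$ under (A2).*

**PROOF.** By (2.6) with $j=1$,

$$nPH_t^2\le\min\{n,|S_t|m(t)\}\le\psi(t)\pi_1(t)\le2\Phi\,\psi(t)/t.\tag{2.9}$$

Assume (A1). The sets $S_t$ are disjoint, and both $t^2/\psi(t)$ and $m(t)/t$ are nonincreasing. By (2.7),

$$\sum_tt\,\Omega_t\le\sum_t\frac{t^2}{\psi(t)}\min\Big\{\frac nt,\frac{|S_t|m(t)}t\Big\}\le\frac{t_0\min\{n,Km(t_0)\}}{\psi(t_0)}=t_0\pi_1(t_0)\le2\Phi.$$

Assume (A2). Independence and $H_t\le1$ give

$$\mathbb P\{|\varepsilon_i|H_t(X_i)>t\}\le t^{-2}\,PH_t^2\;\mathbb E\varepsilon_i^2\mathbf 1\{|\varepsilon_i|>t\}.$$

For $t<u$ we have $u^2\psi(t)/t^2\le(t/u)^{p-2}\psi(u)$. Together with (2.9), this yields

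$$\sum_tt\,\Omega_t\le\frac{2\Phi}n\sum_i\mathbb E\Big[\psi(|\varepsilon_i|)\sum_{t\in\mathcal T,\,t<|\varepsilon_i|}\Big(\frac t{|\varepsilon_i|}\Big)^{p-2}\Big]\le\frac{2\Phi}{1-2^{2-p}}.\qquad\square$$

For the lower bound, recall that a binomial$(n,q)$ variable has a median between $\lfloor nq\rfloor$ and $\lceil nq\rceil$ [Kaas and Buhrman (1980)]. A standard change of measure gives the following estimate.

**LEMMA 2.5.** *If $S$ is binomial$(n,q)$, $0<q<1$ and $0\le x<nq$, then*

$$\mathbb P\{S<nq-x\}\ge\frac14\exp\Big(-\frac{(x+1)^2}{nq(1-q)}\Big).$$

*In particular, a sum $\zeta_n$ of $n$ independent random signs satisfies $\mathbb P\{\zeta_n>y\}\ge\frac14e^{-8-2y^2/n}$ for $0\le y<n$.*

**PROOF.** Let $s$ be the largest integer strictly below $nq-x$. Under the success probability $q'=s/n$, the event $\{S\le s\}$ has probability at least $1/2$. The Cauchy–Schwarz inequality, applied to the likelihood ratio, gives

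$$\frac14\le\mathbb P\{S\le s\}\Big(1+\frac{(q-q')^2}{q(1-q)}\Big)^n.$$

Now use $n(q-q')\le x+1$. For the second claim take $q=1/2$ and $x=y/2$. □

**PROOF OF THEOREM 2.2.** Put $\gamma=1/32$ and $\kappa=\min(1,\sigma^2)$, so that $A'=1/(\gamma\kappa)$. Compute $N$, $\pi_j$ and $\Phi$ with the penalties $A'\lambda$.

If $\Phi\le A'\lambda_2$, take all $h_k$ equal to $\sqrt{V/n}$. Otherwise, restricting (2.2) to $t\ge\max(1,A'\lambda_2)$ loses at most a factor 2, because each $t$ contributes at most $t$ and $t=1$ contributes at least $1/2$. Fix such a $t$ and an integer $0\le j\le J/8$. It suffices to construct an example with

$$\mathbb ER_{\widehat k}-V\ge c\min(t,n)\min(1,\pi_j).\tag{2.10}$$

Note that $\lambda_k\le\gamma\kappa t$ for $k\le N$.

On $([0,1]^d,P)$ there exist independent functions with any prescribed laws. Let $h_1,h_2,\dots$ be independent and symmetric. Take $h_1=\pm\sqrt{V/n}$, and give $h_2,h_3,\dots$ a common law with $nPh_k^2=V+r$, where $r>0$. Given the errors, the $Q_k$ are independent, and $Q_1\ge V$ with probability at least $1/2$. Put

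$$\rho=\mathbb P\{Q_2<V-\gamma\kappa t\mid\varepsilon_1,\dots,\varepsilon_n\}.$$

Then

$$\mathbb ER_{\widehat k}-V=r\,\mathbb P\{\widehat k\ne1\}\ge\frac r2\,\mathbb E\{1-(1-\rho)^{N-1}\}\ge\frac r8\,\mathbb E\min(1,N\rho).\tag{2.11}$$

Except in Case 3, we take $r=\gamma\min(t,n)$, $M=V+r$ and $q=M/n$. Then $\gamma m\le M\le m$ and $q\le17/32$. In addition, $Q_2<M-2\gamma t$ implies the event defining $\rho$.

*Case 1: $j=0$ and $\sigma\ge1$.* Take $\varepsilon_i=\pm\sigma$ and $h_2=\pm\sqrt q$. Then $Q_2=M-2\sigma\sqrt q\,\zeta_n$, so we need $\zeta_n>y=\gamma t/(\sigma\sqrt q)$. Since $v\le2\sigma$, we have $y^2/n\le4\gamma J<n$. Lemma 2.5 gives $\rho\ge ce^{-J}$.

*Case 2: $j=0$, $\sigma<1$ and $t\le V$.* Take $\varepsilon_i=0$. Let $h_2$ equal $\pm1$ with probability $q/2$ each, and $0$ otherwise. Then $Q_2$ is binomial$(n,q)$. We have $nq(1-q)\ge V/4$, $V\ge1$ and $t^2/V\le8J$. Lemma 2.5 with $x=2\gamma t$ gives

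$$\rho\ge\tfrac14\exp(-8-256\gamma^2J)\ge ce^{-J}.$$

*Case 3: $j=0$, $\sigma<1$ and $t>V$.* Here $t\le2n$ and $J\ge t/8$. Take $\varepsilon_i=\pm\sigma$. Let $|h_2|$ equal 1 with probability $\gamma t/n$, and $b$ otherwise, where $nb^2=V+\gamma\sigma^2t$. Since $b^2\le9/16$,

$$r=\gamma\sigma^2t+\gamma t(1-b^2)\ge\gamma t/4.$$

With probability at least $e^{-2\gamma t}$, all $|h_2(X_i)|$ equal $b$. Then $Q_2=V+\gamma\sigma^2t-2\sigma b\zeta_n$, and we need $\zeta_n>y=\gamma\sigma t/b$. Since $y^2/n\le\gamma t<n$, Lemma 2.5 gives $\rho\ge ce^{-4\gamma t}\ge ce^{-J}$.

In these three cases (2.10) follows from (2.11).

*Case 4: $j\ge1$.* Put $u=t/j\ge8v$, $\omega=1/\psi(u)\le1/64$, $z=m\omega/j\le1/8$ and $l=\lceil j/16\rceil$. Let $\varepsilon_i$ equal $\pm u$ with probability $\omega/2$ each, and $0$ otherwise. Take $h_2$ as in Case 2, and let $s$ be the number of nonzero errors.

Suppose that $h_2(X_i)=\operatorname{sign}\varepsilon_i$ at exactly $l$ of these $s$ indices and vanishes at the other $s-l$. Suppose also that it is nonzero at no more than $\lceil M\rceil$ of the remaining $n-s$ indices. Then

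$$Q_2<M+1+l-2lu\le M-lu\le M-2\gamma t.$$

Using the median bound and $1-q\ge e^{-2q}$, we obtain for $s\ge l$

$$\rho\ge\frac12\binom sl\Big(\frac q2\Big)^l(1-q)^{s-l}\ge\frac12\Big(\frac{sq}{2l}\Big)^le^{-2q(s-l)}.$$

If $n\omega\ge l$, the event $\lfloor n\omega\rfloor\le s\le4n\omega$ has probability at least $1/4$. On it, $s\ge l$, $sq\ge\gamma jz/2$ and $2qs\le8jz\le j$.

If $n\omega<l$, the event $s=l$ has probability at least $\{n\omega/(e^2l)\}^l$. On it, $\rho\ge\frac12(q/2)^l$.

Since $nq\omega\ge\gamma jz$ and $2e^2<16$, in both situations

$$\mathbb E\min(1,N\rho)\ge\frac18\min\Big\{1,\ \Big(\frac{n\omega}{e^2l}\Big)^l,\ Ne^{-j}\Big(\frac{\gamma jz}{16l}\Big)^l\Big\}.\tag{2.12}$$

We compare this with $\pi_j=\min\{(n\omega/j)^j,Nz^j\}$. If $j\le16$, then $l=1$, and the right side of (2.12) is at least $c\min(1,n\omega,Nz)\ge c\min(1,\pi_j)$.

If $j>16$, then $l\le j/8$. The second entry in (2.12) is then at least $\min\{1,(n\omega/j)^j\}$. The third is at least

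$$Ne^{-j}(z/64)^l\ge Nz^je^{-j}8^{j-3l}\ge Nz^j,$$

because $8^{5/8}>e$. Thus (2.10) again follows from (2.11). □

## 3. Applications

Until Theorem 3.5 we take $\psi(u)=u^p/\tau$, so that $\sigma=\tau^{1/p}$ and $v=B+\tau^{1/p}$. We begin with an inequality in the form of Wegkamp's Theorem 2.1.

**THEOREM 3.1.** *Under the assumptions of Theorem 2.1, for all $0<a\le1$,*

$$\mathbb E\|\widehat g-\eta\|^2\le(1+a)\inf_k\Big(\mathbb E\|\widehat g_k-\eta\|^2+\frac{\lambda_k}n\Big)+\frac{C_p}n\Big[\frac{v^2}a\log\Big(2+\sum_ke^{-a\lambda_k/(C_pv^2)}\Big)+\Gamma\Big],$$

*where $C_p$ depends only on $p$ and*

$$\Gamma=\sup_{t>0}\min\Big\{t,\ \frac{\tau B^{p-2}N(t)}{a\,t^{p-2}}\Big\}.$$

The term $\Gamma/n$ takes the place of (1.3). For $\lambda\equiv0$ we have $\Gamma=(\tau B^{p-2}K/a)^{1/(p-1)}$. If $\lambda_k\ge k^{1/(p-2)}-1$, then $\Gamma\le1+2^{p-1}\tau B^{p-2}/a$. The dependence on $a$ therefore improves as well. By Jensen's inequality, the bound extends to Wegkamp's average over several splits.

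For the hold-out, $\Phi$ has a closed form.

**THEOREM 3.2.** *Let $\lambda\equiv0$, $p\ge2$ and $0\le V\le nB^2$. Put*

$$L=\log K,\qquad\Lambda=\log\Big(e+\frac{nB^2}{V+v^2L}\Big),\qquad\ell=1+\frac L\Lambda,\qquad G=v\sqrt{VL}+v^2L,$$

$$T_1=(\tau B^{p-2}KV)^{1/p}+(\tau B^{p-2}K)^{1/(p-1)},\qquad T_2=B(\tau n)^{1/p}\ell^{1-1/p}.$$

*Then, with constants depending only on $p$,*

$$\Phi(V,0)\asymp\min\{nB^2,\ G+\min(T_1,T_2)\}.$$

*Consequently, for $V\le nB^2/2$, this quantity divided by $n$ is the order of the worst-case excess risk over all nonrandom families whose best member has risk $V/n$.*

Now fix $0<a\le1$, $B$ and $\psi$. Let $\Delta_n$ be the smallest number for which (1.2) holds for all $P$ and $\eta$, all candidates with $\|\widehat g_k-\eta\|_\infty\le B$, and all errors that are independent of the covariates and satisfy (2.1).

**COROLLARY 3.3.** *Let $p>2$. The implied constants below do not depend on $n$ or $K$.*

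(i) *If $\lambda\equiv0$ and $2\le K\le e^n$, then*

$$\Delta_n\asymp\min\Big\{\frac{K^{1/(p-1)}}n,\ \Big(\frac{\ell_0}n\Big)^{1-1/p}\Big\},\qquad\ell_0=1+\frac{\log K}{\log(e+n/\log K)}.$$

(ii) *For a fixed infinite sequence of penalties, $\Delta_n=O(1/n)$ if and only if*

$$\liminf_{k\to\infty}\lambda_k\,k^{-1/(p-2)}>0.$$

(iii) *If $K=\infty$ and $\lambda_k=k^{1/\beta}-1$ with $\beta>p-2$, then $\Delta_n\asymp n^{-(p-1)/\min(1+\beta,\,p)}$ as $n\to\infty$.*

By (i), the hold-out remainder grows like $K^{1/(p-1)}/n$ up to $K=n^{1-1/p}$. It then stays of order $n^{-(1-1/p)}$, with no logarithmic factor, as long as $K$ is polynomial in $n$.

The error laws in Theorem 2.2 may depend on $n$. For polynomial penalties, the moment condition is necessary for each individual law as well.

**THEOREM 3.4.** *Let $K=\infty$ and $\lambda_k=k^{1/\beta}-1$ with $\beta>0$. Let $F$ be a law with mean zero and finite variance, and define $\Delta_n(F)$ like $\Delta_n$, with the errors restricted to be i.i.d. with law $F$. Then $\Delta_n(F)=O(1/n)$ if $\mathbb E|\varepsilon|^{2+\beta}<\infty$, and $n\Delta_n(F)\to\infty$ otherwise.*

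In particular, the selection step in Theorem 3.2 of Wegkamp (2003), where $\lambda_k=k$, needs only a third moment. For $\lambda_k=k^2$ the threshold is $p=5/2$. It is remarked in that paper that this choice works for every $p>2$, but the series (1.3) then converges only for $p>3$.

Finally, we consider logarithmic penalties of the kind used by Barron (1991).

**THEOREM 3.5.** *Let $\psi$ be any function allowed in (A2). Let $K=\infty$ and $\lambda_k=\nu\log k$. If $\liminf_{u\to\infty}u^{-1}\log\psi(u)>0$, then $\Delta_n=O(1/n)$ for all sufficiently large $\nu$. Otherwise, $\liminf_n\Delta_n>0$ for every $\nu>0$.*

**PROOF OF THEOREM 3.1.** Since $z_j=j^{p-1}\tau m/t^p\le1/8$, (2.3) gives

$$\pi_j\le Nz_j8^{1-j}\le C_p\,\tau Nm/t^p,\qquad1\le j\le J/8.\tag{3.1}$$

Let $C\ge1$ be the constant of Theorem 2.1, and put $\alpha=a/C$. The values $t\le\alpha V$ contribute at most $aV$ to $C\Phi(V,\lambda/A)$. For $t>\alpha V$,

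$$m(t)\le2t/\alpha,\qquad J(t)\ge\alpha t/(2v^2).\tag{3.2}$$

The counting function of $\lambda/A$ is $N(At)$. By (3.1), (3.2) and the substitution $t'=At$, the terms with $j\ge1$ and $t>\alpha V$ contribute at most $C_p\Gamma$.

For $j=0$, put $S=2+\sum_k\exp\{-\alpha\lambda_k/(4Av^2)\}$. Then $N(At)\le Se^{\alpha t/(4v^2)}$, so

$$t\min(1,\pi_0)\le t\min\big(1,Se^{-\alpha t/(4v^2)}\big)\le\frac{4v^2}\alpha(1+\log S).$$

It remains to average over the training sample and use $\mathbb EV\le\inf_k(n\mathbb E\|\widehat g_k-\eta\|^2+\lambda_k)$. □

**PROOF OF THEOREM 3.2.** For $t\le n$ we have $m\ge(t+V)/2$. At $t=\min(n,G/4)$ this gives $J\le L$, so $\Phi\ge\min(n,G/4)$. As $\Phi\le n$, we may assume $G<n$.

Put $x=(V+v^2L)/n\le2$ and $T=G+T_2$. Since $\ell\lesssim L\le n$,

$$T_2\lesssim v\sqrt{nL},\qquad V+T\lesssim n\sqrt x.\tag{3.3}$$

For $t\ge G$ we have $v^2L(t+V)\le tG$, and therefore

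$$J(t)\ge Lt/G.\tag{3.4}$$

*Upper bound.* By (3.4), $t\pi_0\le t2^{1-t/G}\lesssim G$ for $t\ge G$. By (3.1), for $t\ge T_1$ and $j\ge1$,

$$t\pi_j\lesssim\tau K(t+V)t^{1-p}\lesssim T_1.$$

Thus $\Phi\lesssim G+T_1$.

To prove $\Phi\lesssim T$, let $t\ge T$. Since $\min(1,\pi_j)\le\pi_j^{1/j}$, it suffices to bound $\pi_j$ or $\pi_j^{1/j}$ by a multiple of $T/t$. There are three ranges of $j\ge1$.

If $j\ge L$, then $\pi_j\le(ej/J)^j\le e/J\lesssim G/t$.

If $j\le4\ell$, then $\pi_j^{1/j}\le n\tau j^{p-1}/t^p\lesssim(T_2/t)^p$.

If $4\ell<j<L$, then $K^{1/j}\le e^{\Lambda/4}$ and $j/\ell\le\Lambda$. Also $m/n\lesssim\sqrt x\,t/T$ by (3.3). Hence

$$\pi_j^{1/j}\le K^{1/j}\,\frac mn\Big(\frac j\ell\Big)^{p-1}\Big(\frac{T_2}t\Big)^p\lesssim\sqrt x\,e^{\Lambda/4}\Lambda^{p-1}\Big(\frac Tt\Big)^{p-1}\lesssim\frac Tt,$$

because $\Lambda=\log(e+1/x)$ and $x\le2$.

*Lower bound.* Take $t=c\min(T_1,T_2)$, with $c\le1/2$ small and depending only on $p$. Then $t\le n$ by (3.3). If $t<16G$, the bound $\Phi\ge G/4$ suffices. Otherwise, (3.4) shows that all $j\le\max(1,L)$ are admissible in (2.2).

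If $mK\le n$, then $\pi_1\ge\tau K(t+V)/(2t^p)\ge1/2$.

If $mK>n$, take $j=\max\{1,\lfloor L/\log(en/m)\rfloor\}$, so that $mK^{1/j}\ge n$. Since $m\ge nx/2$, we have $\log(en/m)\le3\Lambda$ and $j\gtrsim\ell$. For small $c$ it follows that

$$\pi_j^{1/j}=(j/\ell)^{p-1}(T_2/t)^p\ge1.$$

In both cases $\Phi\ge t/2$. The final assertion follows from Theorems 2.1 and 2.2. □

**PROOF OF COROLLARY 3.3.** All lower bounds use Theorem 2.2 with $V=0$.

(i) The lower bound follows from Theorem 3.2, since $\ell\asymp\ell_0$ when $V=0$. For the upper bound, observe that $L/n$ is at most a constant times each entry of the minimum. Theorem 3.1 then gives the first entry.

For the second entry use $\Phi\lesssim G+T_2$. The term $G$ is at most an arbitrarily small multiple of $V$ plus a multiple of $L$. We have $T_2\lesssim\sqrt{nL}$, so $T_2$ is absorbed in $aV$ when $V\ge C'\sqrt{nL}$ with $C'$ large. For smaller $V$ we have $\Lambda\gtrsim\log(e+n/L)$, and so $\ell\lesssim\ell_0$. Apply Theorem 2.1 and average over the training sample.

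(ii) The stated condition is equivalent to $N(t)=O(t^{p-2})$ as $t\to\infty$, and it is unaffected by rescaling the penalties. Sufficiency follows from Theorem 3.1. Conversely, for fixed $t\ge8v^2$ and $n\ge tN(t)$, the term $j=1$ in (2.2) equals $\min\{t,\tau N(t)/t^{p-2}\}$. This is unbounded in $t$ when the condition fails.

(iii) As in the proof of Theorem 3.1, it suffices to consider $t>\max(1,\alpha V)$. There $m\lesssim t\lesssim J$ and $N\asymp t^\beta$. Put $j_0=\lceil\beta\rceil+1$.

We have $\pi_0\lesssim1/t$, and $\pi_j\le N(j_0/J)^{j_0}\lesssim1/t$ for $j_0<j\le J/8$. For $1\le j\le j_0$, (2.3) and (3.1) give

$$t\min(1,\pi_j)\lesssim\min\{t,\ t^{\beta+2-p},\ nt^{1-p}\}.$$

The right side is largest at $t=n^{1/\min(1+\beta,p)}$, where it equals $nt^{1-p}$. The same $t$ with $j=1$ gives the lower bound. The term $A'\lambda_2$ is negligible, since $nt^{1-p}\to\infty$. □

**PROOF OF THEOREM 3.4.** Sufficiency is Corollary 3.3(ii) with $p=2+\beta$. For necessity we use only that $\lambda_k\asymp k^{1/\beta}$ for $k\ge2$, so we may again take $B=1$. Changing signs if necessary, assume $\mathbb E(\varepsilon^+)^{2+\beta}=\infty$.

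Let $\xi_k$ be the sum of a Poisson$(\lambda_k)$ number of independent copies of $2\varepsilon-1$, and put $p_k=\mathbb P\{\xi_k>\lambda_k\}$. The summands with $\varepsilon\le2\lambda_k$ and those with $\varepsilon>2\lambda_k$ form two independent compound Poisson sums.

The first sum has mean $-\lambda_k(1+o(1))$ and variance $O(\lambda_k)$, so it exceeds $-2\lambda_k$ with probability tending to one. The second exceeds $4\lambda_k-1$ whenever it is nonempty. Since $\lambda_k\mathbb P\{\varepsilon>2\lambda_k\}\to0$, for large $k$ we obtain

$$p_k\ge\tfrac14\lambda_k\,\mathbb P\{\varepsilon>2\lambda_k\}.$$

As $\sum_k\lambda_k^2\mathbf 1\{2\lambda_k<u\}\asymp u^{2+\beta}$ for large $u$, it follows that $\sum_k\lambda_kp_k=\infty$.

Fix $I=\{k_0,\dots,k_1\}$ with $k_0\ge2$. For large $n$, choose disjoint sets $E_k\subset[0,1]^d$, $k\in I$, with $nP(E_k)=\lambda_k$ under the uniform law. Put $h_k=\mathbf 1_{E_k}$ for $k\in I$, and $h_k=0$ otherwise. Then $V=0$, and $R_k=\lambda_k$ for $k\in I$.

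The numbers of design points in the sets $E_k$ converge jointly in total variation to independent Poisson variables. Hence $(-Q_k)_{k\in I}$ converges in total variation to a vector of independent copies of the $\xi_k$. An index $k\in I$ beats index 1 exactly when $-Q_k>\lambda_k$. Considering the events that at least one, or exactly one, index does so, we find

$$\liminf_nn\Delta_n(F)\ge\max\Big\{\lambda_{k_0}\Big(1-\prod_{k\in I}(1-p_k)\Big),\ \sum_{k\in I}\lambda_kp_k\prod_{l\in I,\,l\ne k}(1-p_l)\Big\}.$$

If $\sum_kp_k=\infty$, let $k_1\to\infty$ and then $k_0\to\infty$ in the first entry. Otherwise, choose $k_0$ with $\sum_{k\ge k_0}p_k\le1/2$. The second entry is then at least $\frac12\sum_{k\in I}\lambda_kp_k$, which diverges as $k_1\to\infty$. □

**PROOF OF THEOREM 3.5.** Suppose that the lower limit is positive. As before, we need only consider $t>\alpha V$. With $u=t/j$, (2.3) and (3.2) give

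$$z_j\le\min\Big\{\frac18,\frac{2u}{\alpha\psi(u)}\Big\}\le e^{-cu}$$

for some $c>0$ not depending on $n$, $t$, $j$ or $\nu$. Decreasing $c$ if necessary, we get $\pi_j\le Ne^{-ct}$ for $0\le j\le J/8$. The counting function of $\lambda/A$ is at most $2e^{At/\nu}$. Hence these $t$ contribute $O(1)$ to $\Phi$ when $\nu\ge2A/c$.

Suppose now that the lower limit is zero. Use Theorem 2.2 with $V=0$, and put $b=1/(2A'\nu)$. The counting function of $A'\lambda$ is at least $e^{bt}$ for large $t$. Fix $u\ge8v^2$ with $\psi(u)\le e^{bu}$, and take $j=\lfloor n/\psi(u)\rfloor$ and $t=ju$.

Since $\psi(u)\ge u$, we have $t\le n$. Thus $m=t$ and $J=t/v^2\ge8j$. For large $n$, both $n$ and $mN^{1/j}$ are at least $j\psi(u)$, so $\pi_j\ge1$. Therefore $\Phi\ge t$, and $t/n\to u/\psi(u)>0$. □

We close with the limits of these results. The numerical constants have not been optimized, so the explicit constants of Wegkamp (2003) may be smaller when there are few candidates. For nonzero penalties, the rescaling that separates Theorems 2.1 and 2.2 grows like $B^2/\sigma^2$ as $\sigma/B\to0$, and we do not claim sharpness uniformly in that limit. This affects neither the hold-out nor the rates and thresholds obtained for fixed $B$ and $\psi$.
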